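# The Degree of a Separating Surface: a Converse to Bézout's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial of degree $m$ changes sign at most $md$ times along an algebraic curve of degree $d$. Counting changes of label along curves therefore bounds from below the degree of any surface separating two sets. We show that in each fixed dimension this bound is tight, up to logarithmic factors and a small tolerance. For disjoint measurable sets $A,B\subseteq[0,1]^n$, let $\kappa$ be the supremum, over algebraic curves, of the number of non-overlapping arcs joining $A$ to $B$ divided by the degree of the curve. If $\kappa$ is finite, then a polynomial of degree at most $(1+\kappa)\log^C((2+\kappa)/\epsilon)$ separates the sets outside a set of volume $\epsilon$, where $C$ depends only on $n$. Separation without error is obtained by computing $\kappa$ for $\delta$-neighbourhoods of the sets, at the cost of a power of $\log(1/\delta)$. In particular, any labelling of the regions cut out by a surface of degree $m$ is realised, at distance more than $\delta$ from that surface, by one polynomial inequality of degree $O(m\log^C(1/\delta))$. The same theorem characterises, up to logarithms, the Hölder functions on the cube which have rational approximations of order $m^{-\alpha}$, for $0<\alpha\le1$. It also bounds the generalisation error of the consistent surface of least degree, for distributions of bounded density.

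## 1 Introduction

A polynomial *separates* two subsets $A$ and $B$ of $\mathbf R^n$ if it is positive on $A$ and negative on $B$. We write $m(A,B)$ for the least degree of such a polynomial. For a partition of $\{0,1\}^n$ this is the threshold order of a Boolean function.

Following Cover [10], Anthony [1] asked how much classifying power the surfaces of a given degree possess. For Boolean inputs he showed that almost every function has threshold order at least $\lfloor n/2\rfloor$, and much more is now known in that setting [2, 3]. For real inputs he showed that the classifiers of degree at most $m$ have VC dimension $\binom{n+m}{m}$. This tells us what sample size is needed once the degree is known. It leaves open which classifications have low degree.

There is a simple necessary condition. If the label changes $N$ times along a line, then $m(A,B)\ge N$; reduction to one variable is a standard method of Minsky and Papert [18]. More generally, if the label changes $N$ times along an algebraic curve of degree $d$, then Bézout's theorem gives $m(A,B)\ge N/d$. We call the best bound of this form the *crossing number*, $\kappa(A,B)$.

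The sufficient conditions in the literature are of a different kind. One may approximate a smooth equation for the boundary, and obtain a degree controlled by its regularity, as Lerario and Stecconi do [16]. Marx *et al.* [17] give rates for the implicit approximation of graphs under regularity assumptions. One may also combine given inequalities by means of rational approximations to the sign function, as Beigel, Reingold and Spielman do [5, 20]. We know of no earlier geometric upper bound which comes close to a lower bound for every pair of sets.

Here we prove that the crossing number is such a bound. Fix $n$, and let $A,B$ be non-empty subsets of $[0,1]^n$ whose $\delta$-neighbourhoods $A_\delta,B_\delta$ are disjoint. We show that

$$\kappa(A,B)\ \le\ m(A,B)\ \le\ C\,\kappa(A_\delta,B_\delta)\log^C(1/\delta),$$

where $C$ depends only on $n$. The sets need not be smooth, random or in general position, and at least one logarithm is necessary. There is also a version with no margin, in which a set of small volume may be misclassified. Both follow from a theorem on the rational approximation of real-valued functions.

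The proof divides space into about $b^n$ cells which rational functions of degree about $b$ can tell apart. A count of dimensions shows that most cells are, to high accuracy, unions of a few very simple patches. If many cells have a patch carrying both labels, then one curve of degree about $b^{n-1}$ can be threaded through those patches, and so the crossing number is at least about $b$. Otherwise the labelling is simple within most cells, and the local descriptions can be joined together.

The partition is a variant of that of Guth and Katz [14], using Fourier coefficients as in the equipartition theorems of Simon [23]. The count of dimensions is in the spirit of the determinant method of Bombieri and Pila [8]. The patches come from the Yomdin–Gromov lemma, in the form due to Binyamini and Novikov [6].

## 2 Definitions and Notation

Throughout, $n\ge2$ is fixed and $X=[0,1]^n$. The letter $C$ denotes a positive constant depending only on $n$, whose value may change from one occurrence to the next. Distances in $\mathbf R^n$ are taken in the maximum norm, neighbourhoods are closed, and $\|G\|$ is the maximum of $|G|$ on $X$.

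A *fraction* of degree at most $m$ is a quotient $P/Q$ of real polynomials of degree at most $m$, with $Q>0$ on $X$. The degree of a sum or product of fractions is at most the sum of their degrees.

An *algebraic curve* is an algebraic subset $\Gamma$ of $\mathbf C^n$ of pure dimension one, possibly reducible. Its degree is the number of its points on a generic hyperplane. An *arc* is a homeomorphic image of $[0,1]$, and arcs are *non-overlapping* if they are disjoint once their endpoints are removed.

Let $F$ be a real function on a set $\Omega\subseteq X$, and let $\eta>0$. An *$\eta$-crossing* is an arc in $X$ whose endpoints $a,a'$ lie in $\Omega$ and satisfy $|F(a)-F(a')|>\eta$. Define

$$\kappa_\eta(F)=\sup\frac{N}{\deg\Gamma},$$

where the supremum is over all algebraic curves $\Gamma$ and all families of $N$ non-overlapping $\eta$-crossings contained in $\Gamma$. For disjoint $A,B\subseteq X$, let $F$ be the function on $A\cup B$ equal to $1$ on $A$ and $-1$ on $B$. The *crossing number* $\kappa(A,B)$ is the common value of $\kappa_\eta(F)$ for $\eta<2$.

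The following lemma records the elementary consequences of Bézout's theorem.

**Lemma 1** *(i) Suppose that a real polynomial $p$ of degree $m$ has no zero on $A\cup B$, but has a zero on every path in $X$ from $A$ to $B$. Then $\kappa(A,B)\le m$. In particular, $\kappa(A,B)\le m(A,B)$.*

*(ii) Let $G$ be a fraction of degree at most $m$, and let $a_i,a_i'$ be the endpoints of finitely many non-overlapping arcs in $\Gamma\cap X$. Then*

$$\sum_i|G(a_i)-G(a_i')|\le2m\|G\|\deg\Gamma .$$

**Proof:** (i) Take $N$ non-overlapping crossings in $\Gamma$. For all small $c>0$, each has at least two interior points at which $p^2=c$. Choose $c$ so that $p^2-c$ vanishes identically on no component of $\Gamma$. Then $2N\le2m\deg\Gamma$.

(ii) Write $G=P/Q$, and discard the components of $\Gamma$ which miss $X$. For all but finitely many $c$, the polynomial $P-cQ$ vanishes identically on no remaining component. Such a $c$ lies strictly between $G(a_i)$ and $G(a_i')$ for at most $m\deg\Gamma$ values of $i$. Now integrate over $|c|\le\|G\|$. □

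We shall use the following known results.

**(A)** *The Borsuk–Ulam theorem* [12]. If a cyclic group of prime order acts freely on two spheres, there is no continuous equivariant map from one to the other when the first has the larger dimension.

**(B)** *The Erdős–Turán inequality* [15]. If the Fourier coefficients of orders $1,\dots,N$ of a probability measure on the circle vanish, then the measure of each arc is within $C/N$ of its normalised length.

**(C)** *The Remez inequality* [9]. If $R$ is a polynomial of degree at most $T$ with $\|R\|=1$, then $\{z\in X:|R(z)|\le\tau\}$ has volume at most $4n\tau^{1/T}$.

**(D)** *The Yomdin–Gromov lemma* [6]. Let $T,d\ge2$, and let $E\subseteq X$ be defined by polynomial inequalities whose degrees have sum at most $T$. Then $E$ is covered by the images of at most $(Td)^C$ maps $\phi:(0,1)^n\to E$, each $d$ times continuously differentiable, with $|\partial^\alpha\phi|\le\alpha!$ for all multi-indices $\alpha$ of order at most $d$.

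**(E)** *Quantifier elimination* [4]. Call the image of $[0,1]^{2n}$ under a polynomial map to $\mathbf R^n$ of degree at most $d$ a *patch of degree $d$*. For $d\ge2$, membership of such a patch is determined by the signs of at most $d^C$ polynomials of degree at most $d^C$.

**(F)** *The bihomogeneous Bézout theorem* [19]. Take $n$ polynomial equations in $(z,t)\in\mathbf C^n\times\mathbf C$, of degree at most $D$ in $z$ and at most $d$ in $t$, together with one affine equation in $z$. This system has at most $ndD^{n-1}$ isolated solutions.

## 3 Partitions with Simple Cells

In this section we fix a real number $L\ge2$, a power of two $k=2^r$ with $2\le k\le e^L$, and a measurable set $\Omega\subseteq X$ of volume at least $e^{-L}$.

The values of a bisecting polynomial of degree $b$ may range over sizes exponential in $b$, which makes its sign costly to compute. We therefore bisect with the phase of a complex polynomial instead.

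**Lemma 2** *There are fractions $f_1,\dots,f_r:X\to[-1,1]$, whose degrees have sum at most $b=C(Lk)^{1/n}$, and numbers $\gamma\ge1/(CL)$ and $1\le\Lambda\le Ce^{3L}$, with the following property. For each $\sigma\in\{-1,1\}^r$, the set*

$$U_\sigma=\{z\in(0,1)^n:\ \sigma_jf_j(z)>\gamma\ \text{ and }\ |\partial_if_j(z)|<\Lambda\ \text{ for all }i,j\}$$

*satisfies $\mathrm{vol}(U_\sigma\cap\Omega)\ge0.9\,\mathrm{vol}(\Omega)/k$.*

**Proof:** Let $N=\lceil CL\rceil$ and $\gamma=1/N$. We proceed in $r$ steps, beginning with the single set $\Omega$. Before step $j$ we have $2^{j-1}$ disjoint sets of positive volume. To a non-zero polynomial $p$ with complex coefficients, associate the numbers

$$\int_E\left(p(z)\big/\overline{p(z)}\right)^l dz,$$

where $E$ runs through these sets and $1\le l\le N$. The real zeros of $p$ form a null set, so these numbers depend continuously on $p$, by dominated convergence.

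Let $q>2N$ be prime. Multiplying $p$ by a $q$th root of unity $\omega$ multiplies the $l$th integral by $\omega^{2l}$, and both actions are free away from the origin. The polynomials of degree at most $C(N2^j)^{1/n}$ form a space of complex dimension greater than $N2^{j-1}$. By (A), all the integrals vanish for some non-zero $p_j$ in this space.

By (B), each of the two conditions $\pm\mathrm{Re}(p_j/\overline{p_j})>\gamma$ selects a proportion at least $1/2-C/N$ of each set $E$. These subsets are the sets for the next step. Since $r\le2L$, we may choose the constant in $N$ so that each final set has volume at least $0.95\,\mathrm{vol}(\Omega)/k$.

Now put

$$f_j=\frac{\mathrm{Re}(p_j^2)}{|p_j|^2+\theta},\qquad\theta>0 .$$

These are fractions whose degrees have sum at most $C(Lk)^{1/n}$. They converge almost everywhere to $\mathrm{Re}(p_j/\overline{p_j})$ as $\theta\to0$. For small $\theta$ and each $\sigma$, therefore, the conditions $\sigma_jf_j>\gamma$ select a subset of $\Omega$ of volume at least $0.91\,\mathrm{vol}(\Omega)/k$.

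On any line parallel to an axis, $f_j$ is either constant or takes each value at most $\deg f_j$ times. Hence $\int_X|\partial_if_j|\le2\deg f_j$. The conditions on the derivatives thus remove volume at most $2nb/\Lambda$, which is at most $e^{-L}/(100k)$ for $\Lambda=Ce^{3L}$. □

We call the $k$ disjoint open sets $U_\sigma$ the *cells*. They can be told apart with great accuracy at little extra cost.

**Lemma 3** *For $0<\tau<1/2$ there are fractions $\psi_\sigma$, non-negative on $X$ and with sum $1$, which have a common denominator and degree at most $CbL^2(L+\log(1/\tau))$, and which satisfy*

$$1-\psi_\sigma\le\tau,\qquad\sum_{\sigma'}|\partial_i\psi_{\sigma'}|\le\tau\quad(1\le i\le n)$$

*on the closure of $U_\sigma$.*

**Proof:** For a positive integer $M$, let

$$S(t)=\int_{-1}^t(1-u^2)^Mdu\Big/\int_{-1}^1(1-u^2)^Mdu .$$

Then $0\le S\le1$ on $[-1,1]$, and $S(t)+S(-t)=1$. For $\gamma\le|t|\le1$, both $S'(t)$ and $1-S(|t|)$ lie between $0$ and $\mu=(M+1)e^{-M\gamma^2}$.

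Put $\psi_\sigma=\prod_jS(\sigma_jf_j)$. These fractions have sum $1$, a common denominator, and degree at most $(2M+1)b$. On the closure of $U_\sigma$ the two quantities in the statement are at most $r\mu$ and $2r\Lambda\mu$. It suffices to take $M=\lceil CL^2(L+\log(1/\tau))\rceil$. □

We refer to the $\psi_\sigma$ as *weights of tolerance $\tau$*. The next lemma is the form of (D) that we need.

**Lemma 4** *Let $R$ be a polynomial of degree at most $T$, where $T\ge2$, with $\|R\|=1$. Let $0<\tau<1/2$ and $\ell=T+\log(1/\tau)$. Then $E=\{z\in X:|R(z)|>2\tau\}$ is covered by at most $\ell^C$ patches of degree at most $C\ell$, such that $|R|>\tau$ on the $e^{-C\ell}$-neighbourhood of each patch.*

**Proof:** The partial derivatives of $R$ are at most $C^T$ in absolute value on $[-1,2]^n$. So there is $\rho=e^{-C\ell}$ such that $|R|>\tau$ within distance $3\rho$ of $E$.

Choose $d\le C\ell$ with $(d+1)^n2^{-d}\le\rho$, and apply (D). For each map $\phi$, let $\Phi$ be its Taylor polynomial of degree $d-1$ at the centre of the cube. Then $|\phi-\Phi|\le(d+1)^n2^{-d}\le\rho$. The set

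$$\{\Phi(u)+v:\ u\in[0,1]^n,\ v\in[-\rho,\rho]^n\}$$

is a patch which contains the image of $\phi$ and lies within distance $2\rho$ of $E$. □

The cells are defined by inequalities whose degrees may be as large as about $b$. We now show that most of them have accurate descriptions whose size is only a power of $L$.

**Proposition 5** *At least $0.9k$ of the cells $U_\sigma$ have the following property. There is a family of at most $L^C$ patches of degree at most $L^C$, each contained in $U_\sigma$ together with its $\exp(-L^C)$-neighbourhood, which covers all of $U_\sigma$ except for volume at most $e^{-L}/(10k)$.*

**Proof:** Let $Z$ be the product of the polynomials $z_i(1-z_i)$ and the numerators of all the fractions $f_j^2-\gamma^2$ and $(\partial_if_j)^2-\Lambda^2$. It has degree at most $Cb$ and vanishes on the boundary of every cell. It is not the zero polynomial, because the cells are non-empty.

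Let $T\ge2$ be an integer, to be chosen, and put

$$\tau=\frac12\left(\frac{e^{-L}}{40nk}\right)^T .$$

Call a cell *simple* if some polynomial $R$ of degree at most $T$, with $\|R\|=1$, satisfies $|R|\le\tau$ on its boundary. Let $I$ index the cells which are not simple. We bound $|I|$.

Take weights of tolerance $\tau/3$. Since $\log(1/\tau)\le CTL$, they have degree at most $CbL^3T$. Given polynomials $R_\sigma$ $(\sigma\in I)$ of degree at most $T$, not all zero, consider

$$\sum_{\sigma\in I}\psi_\sigma R_\sigma .$$

We claim that its numerator is not a multiple of $Z$. Scale so that the largest of the norms is $\|R_\sigma\|=1$. As $U_\sigma$ is not simple, $|R_\sigma|>\tau$ at some point of its boundary. At that point $Z$ vanishes, while the sum has absolute value at least $(1-\tau/3)\tau-\tau/3>0$. This proves the claim.

The numerator depends linearly on the $R_\sigma$ and has degree at most $D=\lceil CbL^3T\rceil$. The polynomials of degree at most $D$, taken modulo the multiples of $Z$, form a space of dimension at most $(\deg Z)(D+1)^{n-1}$. Therefore

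$$|I|\binom{T+n}{n}\le Cb\,(bL^3T)^{n-1}.$$

Since $b^n\le CLk$, this gives $|I|\le CkL^{3n-2}/T$. Taking $T=\lceil CL^{3n}\rceil$, we obtain $|I|\le k/10$.

Now let $U_\sigma$ be simple, and apply Lemma 4 to its polynomial $R$. Here $\ell\le L^C$. The neighbourhood of each patch is connected and misses the boundary of $U_\sigma$. So if the patch meets $U_\sigma$, its whole neighbourhood lies in $U_\sigma$. The patches which meet $U_\sigma$ cover every point of it at which $|R|>2\tau$. By (C), the remaining points have volume at most $4n(2\tau)^{1/T}=e^{-L}/(10k)$. □

The last two lemmas of this section assemble objects chosen separately in the cells. The first assembles paths into a curve. Their union could have degree of order $b^n$, but a very small perturbation saves a factor of about $b$.

**Lemma 6** *Let $d\ge1$ and $0<\rho<1$. For each $\sigma$ in a non-empty set $I$, let $\pi_\sigma:[0,1]\to U_\sigma$ be a polynomial path of degree at most $d$, with distinct endpoints, whose $\rho$-neighbourhood lies in $U_\sigma$. Then there is an algebraic curve of degree at most*

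$$Cd\left(bL^2(L+\log(1/\rho))\right)^{n-1}$$

*which contains, for each $\sigma\in I$, an arc in $U_\sigma$ from $\pi_\sigma(0)$ to $\pi_\sigma(1)$.*

**Proof:** Take weights of tolerance $\tau=\rho/(100n)$, and let $D$ bound their degree.

We first adjust the endpoints. Write $a_\sigma=\pi_\sigma(0)$. The matrix with entries $\psi_{\sigma'}(a_\sigma)$, for $\sigma,\sigma'\in I$, differs from the identity by at most $2\tau$ in the maximum row-sum norm. So there are points $\tilde a_\sigma$, with $|\tilde a_\sigma-a_\sigma|\le3\tau$, such that

$$\sum_{\sigma'\in I}\psi_{\sigma'}(a_\sigma)\,\tilde a_{\sigma'}=a_\sigma\qquad(\sigma\in I).$$

Do the same with the points $\pi_\sigma(1)$. By adding an affine function of $t$ to $\pi_\sigma$, we obtain a path $\tilde\pi_\sigma$ which has the adjusted endpoints and satisfies $|\tilde\pi_\sigma-\pi_\sigma|\le3\tau$.

Now consider the equation

$$z=\Theta(z,t),\qquad\text{where}\quad\Theta(z,t)=\sum_{\sigma'\in I}\psi_{\sigma'}(z)\,\tilde\pi_{\sigma'}(t).$$

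For $\sigma\in I$, $z\in U_\sigma$ and $0\le t\le1$, Lemma 3 gives $|\Theta(z,t)-\pi_\sigma(t)|\le7\tau<\rho$. It also shows that the derivative of $\Theta$ in $z$ has norm at most $2n\tau<1/2$. Thus $\Theta(\cdot,t)$ is a contraction of the cube of radius $\rho$ about $\pi_\sigma(t)$ into its interior, and has a unique fixed point $z_\sigma(t)$ there.

By uniqueness and the implicit function theorem, $z_\sigma$ is an analytic path in $U_\sigma$. By the choice of the adjusted endpoints, it begins at $\pi_\sigma(0)$ and ends at $\pi_\sigma(1)$. Its image contains an arc joining these points.

Clearing the common denominator in $z=\Theta(z,t)$ gives $n$ polynomial equations, of degree at most $D+1$ in $z$ and at most $d$ in $t$. Near each point $(z_\sigma(t),t)$ their complex solution set is a smooth curve. Let $W$ be the union of the irreducible components through these points. Each has dimension one, and $z$ is not constant on it. The Zariski closure $\Gamma$ of the projection of $W$ to $\mathbf C^n$ is therefore an algebraic curve containing all our arcs.

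A generic hyperplane meets $\Gamma$ in $\deg\Gamma$ points. Each lifts to a point of $W$ lying on only one component of the solution set, and hence to an isolated solution of the $n$ equations together with the equation of the hyperplane. By (F), $\deg\Gamma\le nd(D+1)^{n-1}$. □

The second lemma assembles step functions into a fraction. Its local part is the construction of Newman [20], used as in [5].

**Lemma 7** *Let $u\ge L$. For each $\sigma$, let $H_\sigma:X\to[-1,1]$ vanish outside $U_\sigma$, and suppose that its value is determined by the signs of at most $u$ polynomials of degree at most $u$. Then some fraction of degree at most $bu^C$ is within $e^{-3L}$ of $\sum_\sigma H_\sigma$ outside a set of volume at most $e^{-3L}$.*

**Proof:** Discard any zero polynomials and scale the others to have norm $1$. Let $J=\lceil Cu^2\rceil$. By (C), outside an exceptional set of volume at most $4nku2^{-J/u}\le e^{-3L}$, all of them have absolute value at least $2^{-J}$. Put

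$$\nu(t)=\prod_{j=0}^J(t+2^{-j})^{2M},\qquad M=\lceil Cu\rceil .$$

For $2^{-J}\le t\le1$, every ratio $|t-2^{-j}|/(t+2^{-j})$ is at most $1$, and one of them is at most $1/3$. Hence $\nu(-t)\le9^{-M}\nu(t)$.

Let $g_1,\dots,g_v$ be the polynomials belonging to $\sigma$. For $\xi\in\{-1,1\}^v$, let $h(\xi)$ be the value of $H_\sigma$ where their signs are $\xi$, taking $h(\xi)=0$ if there is no such point. Define

$$P_\sigma=\sum_\xi h(\xi)\prod_i\nu(\xi_ig_i),\qquad Q_\sigma=\prod_i\big(\nu(g_i)+\nu(-g_i)\big).$$

These polynomials have degree at most $u^C$. On $X$ we have $|P_\sigma|\le Q_\sigma$ and $K^{-1}\le Q_\sigma\le K$, where $K=\exp(u^C)$. Outside the exceptional set,

$$|P_\sigma/Q_\sigma-H_\sigma|\le2u9^{-M}\le e^{-3L}/2 .$$

Take weights of tolerance $\tau=e^{-3L}/(8K^2)$, and let

$$G=\sum_\sigma\psi_\sigma P_\sigma\Big/\sum_\sigma\psi_\sigma Q_\sigma .$$

Because the weights have a common denominator, $G$ is a fraction of degree at most $bu^C$. At each point it is a weighted mean of the numbers $P_\sigma/Q_\sigma$.

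On $U_\sigma$ the terms other than the one indexed by $\sigma$ have total weight at most $2\tau K^2$, so $G$ is within $e^{-3L}/2$ of $P_\sigma/Q_\sigma$. At a non-exceptional point lying in no cell, every term is within $e^{-3L}/2$ of $0$. The result follows in both cases. □

## 4 The Degree Needed for Separation

We can now prove the main theorem. We state it for real-valued functions, since this costs nothing extra.

**Theorem 8** *Let $\Omega\subseteq X$ and $F:\Omega\to[-1,1]$ be measurable, let $0<\epsilon,\eta<1/2$, and suppose that $\kappa=\kappa_\eta(F)$ is finite. Then there is a fraction $G$ of degree at most*

$$(1+\kappa)\log^C\!\left(\frac{2+\kappa}{\epsilon\eta}\right)$$

*such that $|F-G|\le2\eta$ on $\Omega$, outside a set of volume at most $\epsilon$.*

**Proof:** Put $L=C_2\log((2+\kappa)/(\epsilon\eta))$, and let $k$ be the least power of two with

$$k^{1/n}\ge(1+\kappa)L^{C_1}.$$

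The constant $C_1$ is chosen below, independently of $C_2$. We then take $C_2$ so large that $k\le e^L$ and $e^{-L}\le\epsilon\eta/2$.

Let $\Omega'$ be a measurable subset of $\Omega$ of volume at least $e^{-L}$, and apply Section 3 to $\Omega'$. Consider the cells supplied by Proposition 5. Call such a cell *mixed* if one of its patches contains points $a,a'\in\Omega$ with $|F(a)-F(a')|>\eta$.

A patch is a polynomial image of a convex set, so any two of its points are joined within it by a polynomial path of degree at most $L^C$. If there are mixed cells, Lemma 6 therefore gives a curve of degree at most $k^{1-1/n}L^C$ with an $\eta$-crossing in each of them. These crossings are disjoint, because the cells are. By the definition of $\kappa$, the number of mixed cells is at most

$$\kappa\,k^{1-1/n}L^C\le k/10,$$

provided that $C_1$ is large enough.

At least $0.8k$ of the cells supplied by Proposition 5 are thus not mixed. In each, the patches cover a part of $\Omega'$ of volume at least $0.8\,\mathrm{vol}(\Omega')/k$. The union $W$ of the patches of these cells therefore covers more than half of $\Omega'$.

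Give each of these patches the value of $F$ at one of its points in $\Omega$, or the value $0$ if it misses $\Omega$. Order the patches. Let $H(z)$ be the value of the first patch containing $z$, and let $H=0$ outside $W$. Then $|H-F|\le\eta$ on $W\cap\Omega$. By (E), Lemma 7 applies with $u=L^C$ both to $H$ and to the indicator function of $W$.

Begin with $\Omega'=\Omega$, and repeatedly replace $\Omega'$ by $\Omega'\setminus W$ until its volume is less than $e^{-L}$. This takes at most $2L$ rounds. Let $W_i$ and $H_i$ be the set and function from round $i$. Let $G_i$ and $G_i'$ be the fractions approximating $H_i$ and the indicator of $W_i$, respectively, and define

$$G=\sum_iG_i\prod_{j<i}(1-G_j').$$

This fraction has degree at most $k^{1/n}L^C$, which is within the stated bound.

Remove the final set $\Omega'$ and the exceptional sets from Lemma 7. Their total volume is at most $e^{-L}+4Le^{-3L}\le\epsilon$. At any remaining point $z\in\Omega$, let $W_i$ be the first of the sets to contain $z$. Each factor in the formula for $G$ is within $e^{-3L}$ of its intended value, so

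$$|G(z)-H_i(z)|\le8L^2e^{-3L}\le\eta .$$

Hence $|G(z)-F(z)|\le2\eta$. □

For disjoint measurable sets $A,B$ with finite crossing number $\kappa$, take $F=\pm1$ and $\eta=1/3$. The numerator of $G$ then separates $A$ from $B$ outside a set of volume $\epsilon$, and it has degree at most $(1+\kappa)\log^C((2+\kappa)/\epsilon)$.

To remove the exceptional set, we evaluate $G$ at several nearby points and take a rational substitute for the median.

**Lemma 9** *Let $G$ be a fraction of degree at most $m$, where $m\ge2$, and let $0<\delta<1$ and $\eta>0$. There is a fraction $G^*$ of degree at most $Cm\log^2m$ with the following property. If $z\in X$ and $y\in\mathbf R$, and if $|G-y|\le\eta$ on at least nine tenths of the cube $(1-\delta)z+\delta X$, then $|G^*(z)-y|\le61\eta$.*

**Proof:** Consider the sets

$$\{v\in X:\ |G((1-\delta)z+\delta v)-y|\le\eta\},\qquad(z,y)\in X\times\mathbf R .$$

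Whether a given $v$ belongs to one of them is decided by two polynomial inequalities in $(z,y)$ of degree at most $m+1$. By Warren's bound [25], the sets classify any $h$ points in at most $(Cmh)^{n+1}$ ways. Their VC dimension is therefore at most $C\log m$. By the theorem of Vapnik and Chervonenkis [24], there are points $v_1,\dots,v_M$, with $M\le C\log m$, such that the proportion of them in each set is within $0.15$ of its volume. Put

$$y_j=G((1-\delta)z+\delta v_j),\qquad w_j=\prod_{l=1}^M\big((y_j-y_l)^2+\eta^2\big)^{-1},\qquad G^*=\frac{\sum_jw_jy_j}{\sum_jw_j}.$$

As a function of $z$, this is a fraction of degree at most $CM^2m$.

Let $z$ and $y$ be as in the statement. At least $3M/4$ of the $y_l$ are within $\eta$ of $y$, and we may suppose that $y_1$ is one of them. Suppose that $|y_j-y_1|=q\eta$ with $q\ge40$. In the product

$$\frac{w_j}{w_1}=\prod_l\frac{(y_1-y_l)^2+\eta^2}{(y_j-y_l)^2+\eta^2},$$

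every factor is at most $4q^2$, and the factors with $|y_l-y|\le\eta$ are at most $20/q^2$. Hence $w_j/w_1\le(20/q)^M$. Each such $j$ therefore contributes at most $40\eta2^{-M}$ to $|G^*(z)-y_1|$, and together they contribute at most $20\eta$. The other indices contribute at most $40\eta$ in all. □

For $A\subseteq X$, let $A_\delta$ denote the set of points of $X$ within distance $\delta$ of $A$.

**Theorem 10** *Let $0<\delta<1/2$, and let $A,B$ be non-empty subsets of $X$ such that $A_\delta$ and $B_\delta$ are disjoint. Then*

$$\kappa(A,B)\ \le\ m(A,B)\ \le\ C\,\kappa(A_\delta,B_\delta)\log^C(1/\delta).$$

**Proof:** The first inequality is Lemma 1(i). For the second, let $\kappa=\kappa(A_{\delta/2},B_{\delta/2})$, which is at most $\kappa(A_\delta,B_\delta)$. A line segment from $A$ to $B$ shows that $\kappa\ge1$. The sets $A_{\delta/2}$ and $B_{\delta/2}$ are at distance at least $\delta$, so Lemma 1(ii), applied to the coordinate functions, gives $\kappa\le2n/\delta$.

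Let $F$ be $1$ on $A_{\delta/2}$ and $-1$ on $B_{\delta/2}$. Apply Theorem 8 with $\eta=1/200$ and $\epsilon=(\delta/2)^n/10$. Then apply Lemma 9 with $\delta/2$ and $1/100$ in place of $\delta$ and $\eta$. We obtain a fraction of degree at most $C\kappa\log^C(1/\delta)$ which is within $0.61$ of $F$ at every point of $A\cup B$. Its numerator separates $A$ from $B$. □

A surface may keep two sets apart even though its equation has the same sign on both. It follows that this weaker kind of separation saves very little degree.

**Corollary 11** *Let $p$ be a real polynomial of degree $m\ge1$, with zero set $V$ in $X$, and let $0<\delta<1/2$. Suppose that $A,B\subseteq X$ are at distance more than $\delta$ from $V$, and that no connected component of $X\setminus V$ meets both. Then $m(A,B)\le Cm\log^C(1/\delta)$.*

**Proof:** We may assume that both sets are non-empty. Every point of $A_\delta$ lies in a component of $X\setminus V$ which meets $A$, and similarly for $B$. So $A_\delta$ and $B_\delta$ are disjoint, and Lemma 1(i) gives $\kappa(A_\delta,B_\delta)\le m$. Now apply Theorem 10. □

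Taking $p$ to be a product, we see that the corollary covers every Boolean combination of polynomial inequalities whose degrees have sum $m$. Even for two inequalities, direct use of the method of [5] gives a bound quadratic in $m$, because a polynomial of norm $1$ can be as small as about $\delta^m$ at distance $\delta$ from its zeros. The corollary also allows different labels on components with the same signs.

The logarithm in Theorem 10 and Corollary 11 cannot be removed. Let $N$ be odd, and consider the points $(i/N,j/N)$ of the unit square. Let $A$ consist of those with both coordinates above $1/2$, and let $B$ consist of the rest. With $\delta=1/(4N)$, Lemma 1(i) gives $\kappa(A_\delta,B_\delta)\le2$. But a separating polynomial yields a sign representation, of no greater degree, of the conjunction of two majority functions on disjoint sets of $N$ variables. Sherstov [22] showed that this requires degree $\Omega(\log N)$.

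Nor would it be enough to count crossings along lines. If $2N$ equally spaced points of a circle are labelled alternately, then degree $N$ is needed. Yet when $\delta$ is a small multiple of $N^{-2}$, no line meets more than two of their neighbourhoods.

## 5 Rational Approximation

For a continuous function $F$ on $X$, let $R_m(F)$ be the infimum of $\|F-G\|$ over the fractions $G$ of degree at most $m$. In one variable, direct and inverse theorems relating rational approximation to variation are classical [21]. In several variables, DeVore and Yu [11] gave sufficient conditions in terms of smoothness. Theorem 8 supplies a condition which is both necessary and sufficient, up to logarithms, for orders of approximation up to $1/m$.

**Theorem 12** *Let $F:X\to[-1,1]$ be Hölder continuous with any positive exponent, and let $0<\alpha\le1$. The following are equivalent.*

*(i) For some $c\ge0$, $R_m(F)=O(m^{-\alpha}\log^cm)$ as $m\to\infty$.*

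*(ii) For some $c\ge0$, $\kappa_\eta(F)=O(\eta^{-1/\alpha}\log^c(1/\eta))$ as $\eta\to0$.*

**Proof:** Assume (ii), and let $\eta$ be small. Choose $\delta$, a fixed power of $\eta$, so that $F$ varies by at most $\eta$ on every cube of side $\delta$. Apply Theorem 8 with $\epsilon=\delta^n/10$, and then Lemma 9 with $3\eta$ in place of $\eta$ and with $y=F(z)$. We obtain a fraction within $183\eta$ of $F$ throughout $X$, of degree $O(\eta^{-1/\alpha}\log^{c'}(1/\eta))$ for some $c'$. This gives (i).

Assume (i). For some constant $K$ there are fractions $G_j$ of degree at most $2^j$ with

$$\|F-G_j\|\le K2^{-\alpha j}(j+1)^c\qquad(j\ge0).$$

For small $\eta$, let $J$ be the least index at which the right-hand side is at most $\eta/4$. Then $G_J$ changes by at least $\eta/2$ between the endpoints of any $\eta$-crossing. Apply Lemma 1(ii) to $G_0$ and to each difference $G_j-G_{j-1}$. Since $\alpha\le1$, we obtain

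$$\kappa_\eta(F)=O\Big(\eta^{-1}\sum_{j\le J}2^{(1-\alpha)j}(j+1)^c\Big)=O\big(2^J(J+1)\big).$$

As $2^J=O(\eta^{-1/\alpha}\log^{c/\alpha}(1/\eta))$, this gives (ii). □

## 6 Generalisation by the Surface of Least Degree

The learning algorithm discussed in [1] uses linear programming to find a polynomial of a prescribed degree which agrees with the sample. Its analysis there assumes that the target has that degree. Consider instead the algorithm which tries the degrees $0,1,2,\dots$ in turn and returns the first consistent polynomial that it finds. The crossing number controls its performance on any measurable target.

**Theorem 13** *Let $\mu$ be a probability distribution on $X$ with density at most $M$, and let $t:X\to\{0,1\}$ be measurable. Suppose that, after a set of probability at most $\epsilon\ge0$ is deleted, the positive and negative examples of $t$ have crossing number at most $\kappa$. Let $s\ge3$ and $0<\beta<1/3$. With probability at least $1-\beta$, every polynomial of least degree consistent with $s$ independent examples has error at most*

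$$\left(\epsilon+\frac{(1+\kappa)^n}{s}\right)\log^C\!\left(\frac{Ms}{\beta}\right).$$

**Proof:** We may assume that $(1+\kappa)^n\le s$, since otherwise the bound exceeds $1$. Apply Theorem 8 with $\eta=1/3$ and exceptional volume $1/(Ms)$. We obtain a polynomial $P$, of degree $m\le(1+\kappa)\log^C(Ms/\beta)$, which has the correct strict sign outside a set of probability $\epsilon+1/s$. By the Chernoff bound, with probability at least $1-\beta/2$ it fails at no more than $h=C(\epsilon s+\log(1/\beta))$ sample points.

Let $d$ be least such that $\binom{n+d}{n}>h$, so that $d\le Ch^{1/n}$. Because $\mu$ has a density, almost surely any $\binom{n+d}{n}$ or fewer sample points impose independent conditions on the polynomials of degree at most $d$. So there is a polynomial $u$ of degree at most $d$ which vanishes at exactly those sample points where $P$ fails. There is also a polynomial $v$ of degree at most $d$ with the correct signs at those points. For small $\theta>0$, the polynomial $u^2P+\theta v$ agrees with the whole sample.

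The least consistent degree is therefore at most $m+2d$, a bound which does not depend on the sample. By [1], the classifiers of at most this degree have VC dimension

$$\Delta=\binom{n+m+2d}{n}\le C(m^n+h).$$

By [7], with probability at least $1-\beta/2$, every consistent classifier in this class has error at most $C(\Delta\log s+\log(1/\beta))/s$. Substituting the bounds on $m$ and $h$ gives the result. □

The algorithm need not know $\kappa$, $\epsilon$ or $M$. The hypothesis on the target is also necessary for approximation by a surface of low degree. Indeed, if a polynomial of degree $m$ has error at most $\epsilon$, then Lemma 1(i) shows that the hypothesis holds with $\kappa=m$.

## 7 Conclusions and Further Work

In fixed dimension, and with a margin or a small exceptional set, the degree needed for a classification is determined up to logarithmic factors by its changes of label along algebraic curves. The same quantity governs rational approximation of Hölder functions at orders up to $1/m$. It also bounds the error of the consistent surface of least degree under distributions of bounded density.

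Three questions remain. First, the power of the logarithm in Theorem 10 is at least one, while our proof gives a large power depending on $n$; we do not know the correct value. Secondly, because the constants depend on $n$, our results give no information about threshold order on $\{0,1\}^n$ as $n\to\infty$. It would be interesting to know whether curves account for the degree there too. Finally, an extension of Theorem 12 to $\alpha>1$ would require differences of higher order along curves.
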